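# The order of Newton differentiability of convex functions composed with compact operators on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a compact operator between separable Hilbert spaces, with singular values $s_n$, and let $0<\alpha<1$. We prove that the subdifferential of $f_0\circ A$ is a Newton derivative of order $\alpha$ outside a Haar null set, for every continuous convex $f_0$, if and only if
$$\sum_n n^{-1}(n^\alpha s_n)^\kappa<\infty,\qquad \kappa=2/\max\{\alpha,3\alpha-1\}.$$
For $\alpha<1/r$, the sufficiency extends to operators $(Fx)(p)=f_0(Ax,p)$ with values in $L^r$, where $f_0(\cdot,p)$ is convex with an $L^r$-integrable Lipschitz constant. We also show that the cumulated maximum from $H^1(0,1)$ to $L^r(0,1)$ has every order below $1/r$ outside a Haar null set, and that this fails for orders above $1/r$.

**AMS subject classifications.** 49J52, 46G05, 47B10, 28C20

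**Key words.** convex, subdifferential, Newton derivative, semismooth, singular values, Haar null set, cumulated maximum

## 1. Introduction.

The speed of the semismooth Newton method for an equation $F(x)=0$ is governed by the remainder
$$F(x+h)-F(x)-Lh,\qquad L\in G(x+h),$$
where $G$ is a Newton derivative of $F$. Under the usual invertibility assumption, a remainder $o(\|h\|)$ at the solution gives superlinear convergence, and a remainder $O(\|h\|^{1+\alpha})$ gives convergence of order $1+\alpha$ [16]. In the second case $G$ is said to have order $\alpha$.

Brokate and Ulbrich [6] found a general source of remainders of the first kind. If $f_0$ is convex and continuous and $A$ is a compact linear operator, then the subdifferential of
$$f=f_0\circ A \tag{1.1}$$
is a Newton derivative of $f$. In this paper we ask how compact $A$ has to be for this derivative to have order $\alpha$.

No order can hold at every point, as $f(x)=\int_0^{|x|}ds/\log(1/s)$ on $(-1,1)$ shows at $x=0$. We therefore ask for order $\alpha$ at almost every point, in the sense of Haar null sets. For operators between separable Hilbert spaces and $0<\alpha<1$ we obtain a complete answer (Theorem 3.9). All functions (1.1) have this property if and only if the singular values of $A$ satisfy
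$$\sum_{n=1}^\infty \frac{(n^\alpha s_n)^\kappa}{n}<\infty,\qquad 
\kappa=\begin{cases}2/\alpha, & 0<\alpha\le 1/2,\\ 2/(3\alpha-1), & 1/2\le\alpha<1.\end{cases} \tag{1.2}$$
Thus $A$ has to belong to a Lorentz–Schatten class whose second index changes its form at $\alpha=1/2$. For the embedding $H^m(\mathbb T^d)\subset L^2(\mathbb T^d)$, the condition reads $\alpha<m/d$. The estimate behind the theorem is uniform in $f_0$. It therefore also gives orders for the parametric operators of [6], among them the cumulated maximum.

Let us review related work. Remainders $o(\|h\|)$ were obtained for the cumulated maximum and the play operator in [5], and for pointwise convex operators in [8]. Positive orders are known for superposition operators under conditions on the measure of level sets [16].

In finite dimensions, Alexandrov's theorem [1] gives order one almost everywhere. In Hilbert space, Lipschitz smooth points of convex functions are dense [10], and so are points of second order Gâteaux differentiability, by a recent result of Wang [17]. Statements about almost all points behave differently; see [3, 4, 14] for counterexamples and positive results on second derivatives. Matoušek and Matoušková [13] constructed an equivalent norm on $\ell^2$ which is Fréchet differentiable only on a Haar null set. We are not aware of earlier results that relate a fractional order to the singular values of $A$.

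Our positive result rests on translating the cells of a polyhedral function. This is a discrete form of the contact set argument in Jensen's lemma [11]. Related shifts occur in Ta-Shma's proof of the isolation lemma [15] and, with exponential densities, in [12]. The additional ingredient here is that the cells are moved by a monotone map which need not be a gradient. Our counterexample is assembled from pieces of growing dimension, as is the one in [13].

Section 2 fixes notation and relates the remainders to second differences. Section 3 contains the characterization (1.2). Section 4 treats parametric functions. Section 5, the appendix, collects the facts from measure theory that we use. We do not consider orders $\alpha\ge1$ in the characterization, and our results make no assertion about a prescribed point, such as the solution of a given equation.

All spaces are real.

## 2. Newton derivatives and second differences.

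Throughout, $X$ is a separable Hilbert space, identified with its dual, and
$$0<\alpha<1,\qquad \beta=1/\alpha.$$
Let $U\subset X$ be open, $Z$ a normed space and $F:U\to Z$. A mapping $G:U\rightrightarrows\mathcal L(X,Z)$ is a **Newton derivative of order** $\alpha$ of $F$ at $x$ if
$$\sup_{L\in G(x+h)}\|F(x+h)-F(x)-Lh\|=O(\|h\|^{1+\alpha})\quad\text{as }h\to0 .$$

A Borel set $E\subset X$ is **Haar null** if there is a Borel probability measure $\mu$ on $X$ with $\mu(E-z)=0$ for all $z\in X$. A property holds at **almost every** point if it holds outside such a set.

Let $U$ be convex and let $f:U\to\mathbb R$ be convex and continuous. As in [6], the Bouligand and Newton remainders at $x$ are
$$r^B(h)=f(x+h)-f(x)-f'(x;h),\qquad r^N(h)=\sup_{\eta\in\partial f(x+h)}|f(x+h)-f(x)-\langle\eta,h\rangle| .$$
Both are nonnegative.

**Proposition 2.1** ([6, Lemma 3.4 and Proposition 3.7]). *If $x+2h\in U$, then*
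$$r^N(h)\le r^B(2h)-2r^B(h)=f(x+2h)-2f(x+h)+f(x)\le r^N(2h). \tag{2.1}$$
*Moreover, $r^N(h)=O(\|h\|^{1+\alpha})$ if and only if $r^B(h)=O(\|h\|^{1+\alpha})$.*

We denote by $E_\alpha(f)$ the set of points of $U$ at which $\partial f$ is not a Newton derivative of order $\alpha$. It is a Borel set. Indeed, by (2.1) its complement in $U$ is the union over $k\in\mathbb N$ of the closed sets of those $x$ for which $\operatorname{dist}(x,X\setminus U)\ge2/k$ and
$$f(x+2h)-2f(x+h)+f(x)\le k\|h\|^{1+\alpha}\quad\text{whenever }\|h\|<1/k .$$

For $U=X$ we put
$$\Delta f(x;h)=f(x+h)+f(x-h)-2f(x),\qquad M_\alpha f(x)=\sup_{h\ne0}\frac{\Delta f(x;h)}{\|h\|^{1+\alpha}} .$$
The supremum may be taken over a countable dense set, and $M_\alpha f$ is lower semicontinuous.

**Lemma 2.2.** *Let $f:X\to\mathbb R$ be convex and continuous, and let $M=M_\alpha f(x)<\infty$. Then $f$ is Fréchet differentiable at $x$, and for all $h\in X$*
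$$r^N(h)\le4M\|h\|^{1+\alpha},\qquad \sup_{\eta\in\partial f(x+h)}\|\eta-\nabla f(x)\|\le4M\|h\|^\alpha .$$

*Proof.* For $\xi\in\partial f(x)$ we have $0\le f(x+h)-f(x)-\langle\xi,h\rangle\le\Delta f(x;h)$. Hence $\xi=\nabla f(x)$ is the Fréchet gradient, and $r^B(h)\le M\|h\|^{1+\alpha}$. The first estimate follows from (2.1). For $\eta\in\partial f(x+h)$ and $\|k\|=\|h\|$,
$$\langle\eta-\xi,k\rangle\le r^B(h+k)-r^B(h)\le4M\|h\|^{1+\alpha}.$$
This gives the second estimate. □

## 3. The order of semismoothness of convex functions.

Let $(X_j)$ be a finite or countable family of mutually orthogonal, finite-dimensional, nonzero subspaces of $X$, with closed span $\tilde X$. We write $x_j$ for the orthogonal projection of $x$ onto $X_j$. Let $w_j>0$ be weights with
$$\sum_j\Big(\frac{\dim X_j}{w_j}\Big)^2<\infty, \tag{3.1}$$
and put $N(v)=\sum_jw_j\|v_j\|$ for $v\in\tilde X$. By Lemma 5.2 there is a Borel probability measure $\mu$ on $X$ with
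$$\mu(E+v)\ge e^{-N(v)}\mu(E)\qquad\text{for all Borel sets }E\text{ and all }v\in\tilde X. \tag{3.2}$$

**A weak type estimate.** Let $K\subset X$ be nonempty and bounded, and let $\tau>0$. A **$\tau$-pair** for $K$ consists of an orthogonal projection $Q$ with range in $\tilde X$ and a map $S:K\to QX$ such that, for all $\xi,\eta\in K$,
$$\|\xi-Q\xi\|\le\tau,\qquad\|S\xi-Q\xi\|\le\tau,\qquad\langle S\xi-S\eta,\xi-\eta\rangle\ge0. \tag{3.3}$$

We first consider $g=\max_{1\le i\le m}g_i$, where the $g_i$ are affine functions with gradients $v_i\in K$. Let $C_i$ be the set of points at which $i$ is the smallest maximizing index, and put $v(x)=v_i$ for $x\in C_i$.

**Lemma 3.1.** *In this situation, let $(Q,S)$ be a $\tau$-pair for $K$, and let $\theta>0$ satisfy $\theta N(Q\xi)\le1$ on $K$. Then there is a Borel set $\Gamma$ with*
$$\mu(X\setminus\Gamma)\le3\theta\int_XN(Sv(x))\,d\mu(x) \tag{3.4}$$
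*such that $\Delta g(x;h)\le8\theta\tau^2$ whenever $x\in\Gamma$ and $\|h\|\le\theta\tau$.*

*Proof.* Put $\tilde g_i=g_i+\frac\theta2\|Qv_i\|^2$. Let $D_i$ be the set of points at which $i$ is the smallest index maximizing $\tilde g_i$. The sets $D_i$ partition $X$. We define
$$\Gamma=\bigcup_i\,(D_i+\theta Sv_i).$$

(1) Expanding the square gives, for all $c\in X$ and all $i,k$,
$$(g_i-g_k)(c+\theta Qv_i)=(\tilde g_i-\tilde g_k)(c)+\frac\theta2\|Q(v_k-v_i)\|^2 . \tag{3.5}$$
Hence $D_i+\theta Qv_i\subset C_i$, and (3.2) yields $\mu(D_i)\le3\mu(C_i)$.

(2) The sets $D_i+\theta Sv_i$ are pairwise disjoint. Indeed, let $k<i$, $c\in D_i$ and $c'\in D_k$. Then
$$(\tilde g_i-\tilde g_k)(c)>0\ge(\tilde g_i-\tilde g_k)(c'),$$
so $\langle v_i-v_k,c-c'\rangle>0$. By the monotonicity of $S$, this excludes $c-c'=\theta(Sv_k-Sv_i)$. Using (3.2) and step (1), we obtain
$$\mu(\Gamma)\ge\sum_i\big(1-\theta N(Sv_i)\big)\mu(D_i)\ge1-3\theta\sum_iN(Sv_i)\mu(C_i),$$
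which is (3.4).

(3) Let $x=c+\theta Sv_i$ with $c\in D_i$, and let $\|h\|\le\theta\tau$. Fix $k$ and put $\delta=\|Q(v_k-v_i)\|$. Then $\|v_k-v_i\|\le\delta+2\tau$. The vector $Sv_i-Qv_i$ lies in $QX$ and has norm at most $\tau$. Therefore (3.5) gives
$$(g_k-g_i)(x\pm h)\le-\frac\theta2\delta^2+\theta\tau\delta+(\delta+2\tau)\theta\tau\le4\theta\tau^2 .$$
Thus $g(x\pm h)\le g_i(x\pm h)+4\theta\tau^2$. Since $g(x)\ge g_i(x)$ and $g_i$ is affine, $\Delta g(x;h)\le8\theta\tau^2$. □

From now on, $\tau$ runs through the numbers $2^k$, $k\in\mathbb Z$.

**Definition 3.2.** *A nonempty bounded set $K\subset X$ is called **$\alpha$-admissible** if there are subspaces and weights satisfying (3.1), a constant $C_0>0$, and a $\tau$-pair $(Q_\tau,S_\tau)$ for each $\tau$, such that*
$$\sup_\tau\,\tau^{\beta-1}N(Q_\tau\xi)\le C_0,\qquad\sum_\tau\tau^{\beta-1}N(S_\tau\xi)\le C_0\qquad\text{for all }\xi\in K. \tag{3.6}$$

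**Proposition 3.3.** *Let $K$ be $\alpha$-admissible, and let $\mu$ be the corresponding measure. There is a constant $C$ such that every continuous convex $f:X\to\mathbb R$ with $\partial f(X)\subset K$ satisfies*
$$\mu\{x:M_\alpha f(x+z)>\lambda\}\le C\lambda^{-\beta}\qquad\text{for all }z\in X,\ \lambda>0. \tag{3.7}$$

*Proof.* The hypothesis on $f$ is invariant under translations, so we may take $z=0$.

Let first $g$ be as in Lemma 3.1, and let $0<\varepsilon\le1/C_0$. For each $\tau$ we apply that lemma with $\theta=\varepsilon\tau^{\beta-1}$. Let $\Gamma$ be the intersection of the resulting sets. By (3.4) and (3.6), $\mu(X\setminus\Gamma)\le3C_0\varepsilon$.

Given $x\in\Gamma$ and $h\ne0$, choose $\tau$ with $\varepsilon(\tau/2)^\beta<\|h\|\le\varepsilon\tau^\beta$. Then
$$\Delta g(x;h)\le8\varepsilon\tau^{\beta+1}\le2^{\beta+4}\varepsilon^{-\alpha}\|h\|^{1+\alpha}.$$
Hence $\mu\{M_\alpha g>2^{\beta+4}\varepsilon^{-\alpha}\}\le3C_0\varepsilon$. This inequality is trivial for $\varepsilon>1/C_0$. So (3.7) holds for $g$, with $C=3C_02^{\beta(\beta+4)}$.

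For general $f$, take a dense sequence $(x^i)$ in $X$ and $v_i\in\partial f(x^i)$. Since $K$ is bounded, the functions
$$f_m=\max_{i\le m}\big(f(x^i)+\langle v_i,\cdot-x^i\rangle\big)$$
converge to $f$ pointwise. Thus $M_\alpha f\le\liminf_mM_\alpha f_m$, and Fatou's lemma gives (3.7). □

For a Banach space $Y$ and $A\in\mathcal L(X,Y)$ we write
$$K_A=\{A^*y^*:\|y^*\|\le1\}.$$
If $f_0:Y\to\mathbb R$ is convex and 1-Lipschitz, all subgradients of $f_0\circ A$ lie in $K_A$, by the chain rule [9, Ch. I, Prop. 5.7].

**Corollary 3.4.** *Let $Y$ be a separable Banach space and let $K_A$ be $\alpha$-admissible. Let $f_0$ be convex and continuous on an open convex set $V\subset Y$, and put $f=f_0\circ A$. Then at almost every $x\in A^{-1}(V)$ the function $f$ is Fréchet differentiable,*
$$\sup_{\eta\in\partial f(x+h)}\|\eta-\nabla f(x)\|=O(\|h\|^\alpha), \tag{3.8}$$
*and $\partial f$ is a Newton derivative of order $\alpha$.*

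*Proof.* Cover $V$ by countably many open balls $V_k\subset V$ on which $f_0$ is Lipschitz, with constants $L_k>0$. The function
$$f_k(y)=\inf_{y'\in V_k}\big(f_0(y')+L_k\|y-y'\|\big)$$
is convex and $L_k$-Lipschitz on $Y$, and agrees with $f_0$ on $V_k$. By Proposition 3.3, applied to $L_k^{-1}f_k\circ A$, every translate of $\bigcup_k\{M_\alpha(f_k\circ A)=\infty\}$ is $\mu$-null. Outside this set Lemma 2.2 applies. □

**Compact operators between Hilbert spaces.** Let $Y$ be a separable Hilbert space and let $A\in\mathcal L(X,Y)$ be compact, with singular value decomposition
$$Ax=\sum_ns_n\langle x,e_n\rangle y_n,\qquad s_1\ge s_2\ge\dots$$
We put $s_n=0$ if $n$ exceeds the rank of $A$. We shall use the exponents
$$\gamma=\min\{\beta,2\},\qquad q=\frac2{3-\gamma},\qquad q_*=\frac2{2-\gamma},$$
where $q_*=\infty$ if $\gamma=2$. Then $\kappa=\beta q$ and $1/q=1/2+1/q_*$, and $q_*$ is conjugate to $2/\gamma$. Since $(s_n)$ is nonincreasing, condition (1.2) is equivalent to
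$$\big(2^js_{2^j}^\beta\big)_{j\ge0}\in\ell^q. \tag{3.9}$$

The maps $S_\tau$ will damp those components of a vector behind which little mass remains. For $\xi\in\tilde X$ put
$$\rho_j(\xi)=\Big(\sum_{k\ge j}\|\xi_k\|^2\Big)^{1/2}.$$

**Lemma 3.5.** *Let $Z=X_0\oplus\dots\oplus X_J$ and $\tau>0$, and define $T:Z\to Z$ by*
$$(T\xi)_j=\chi_j(\xi)\,\xi_j,\qquad\chi_j(\xi)=\min\{1,\rho_j(\xi)^2/\tau^2\}.$$
*Then $T$ is monotone, and $\|T\xi-\xi\|\le\tau$ for all $\xi\in Z$.*

*Proof.* The set $I(\xi)=\{j\le J:\rho_j(\xi)<\tau\}$ is empty or of the form $\{j_0,\dots,J\}$. In the first case $T\xi=\xi$. In the second, $\|T\xi-\xi\|\le\rho_{j_0}(\xi)<\tau$.

Let $\xi(t)=\xi+t\delta$ with $\delta\in Z$. Each $\rho_j(\xi(t))^2$ is a polynomial in $t$. After removing finitely many points, $[0,1]$ therefore splits into intervals on which $I=I(\xi(t))$ is constant. On such an interval, with $b_j=\langle\xi_j(t),\delta_j\rangle$,
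$$\frac d{dt}\langle T\xi(t),\delta\rangle=\sum_j\chi_j(\xi(t))\|\delta_j\|^2+\frac2{\tau^2}\sum_{j\in I}b_j\sum_{k\ge j}b_k .$$
Because $I$ is a final segment,
$$2\sum_{j\in I}b_j\sum_{k\ge j}b_k=\Big(\sum_{j\in I}b_j\Big)^2+\sum_{j\in I}b_j^2\ge0 .$$
The continuous function $t\mapsto\langle T\xi(t),\delta\rangle$ is thus nondecreasing. □

**Proposition 3.6.** *If $A\ne0$ satisfies (1.2), then $K_A$ is $\alpha$-admissible.*

*Proof.* For those $j\ge0$ with $s_{2^j}>0$ put
$$X_j=\operatorname{span}\{e_n:2^j\le n<2^{j+1},\ s_n>0\},\qquad\sigma_j=\sup_{i\ge j}2^{(i-j)\alpha/2}s_{2^i},\qquad a_j=2^j\sigma_j^\beta .$$
Then $\sigma_{j+1}\le2^{-\alpha/2}\sigma_j$. Moreover,
$$a_j^q\le\sum_{i\ge j}2^{-(i-j)q/2}\big(2^is_{2^i}^\beta\big)^q,$$
so $(a_j)\in\ell^q$ by (3.9). We choose
$$w_j=2^ja_j^{-q/2},\qquad d_j=w_j\sigma_j^\beta=a_j^{1-q/2}.$$
Then (3.1) holds. Also $d=(d_j)\in\ell^{q_*}$, because $1-q/2=q/q_*$.

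Since $\sigma_j\ge s_{2^j}$, every $\xi\in K_A$ lies in $\tilde X$ and satisfies
$$\sum_j\|\xi_j\|^2/\sigma_j^2\le1. \tag{3.10}$$
Let $Q_\tau$ be the orthogonal projection onto the sum of the finitely many $X_j$ with $\sigma_j>\tau$. Let $S_\tau=TQ_\tau$, with $T$ from Lemma 3.5 on the range of $Q_\tau$; if $Q_\tau=0$, put $S_\tau=0$. By (3.10) and that lemma, $(Q_\tau,S_\tau)$ is a $\tau$-pair for $K_A$.

It remains to verify (3.6). Below, $C$ denotes constants that depend only on $\alpha$. As $\beta>1$ and $(\sigma_j)$ decreases geometrically,
$$\tau^{\beta-1}N(Q_\tau\xi)\le\sum_{j:\,\sigma_j>\tau}d_j(\tau/\sigma_j)^{\beta-1}\le C\|d\|_\infty .$$

For the second bound, write $\rho_j=\rho_j(\xi)$. We have $\|\xi_j\|\le\rho_j$ and $\rho_j(Q_\tau\xi)\le\rho_j$. For $\tau<\sigma_j$ we also have $\tau^{\beta-1}\le\sigma_j^{\beta-\gamma}\tau^{\gamma-1}$. Hence
$$\sum_\tau\tau^{\beta-1}N(S_\tau\xi)\le\sum_jw_j\sigma_j^{\beta-\gamma}\rho_j\sum_\tau\tau^{\gamma-1}\min\{1,\rho_j^2/\tau^2\}\le C\sum_jd_j\Big(\frac{\rho_j}{\sigma_j}\Big)^\gamma .$$
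In the last step we summed two geometric series, using $0<\gamma-1<2$. By (3.10),
$$\sum_j\frac{\rho_j^2}{\sigma_j^2}=\sum_k\|\xi_k\|^2\sum_{j\le k}\sigma_j^{-2}\le C .$$
Hölder's inequality now gives $\sum_\tau\tau^{\beta-1}N(S_\tau\xi)\le C\|d\|_{q_*}$. □

**A counterexample.** For $n\ge1$, let $\Lambda$ be a maximal subset of the unit sphere of $\mathbb R^n$ whose points have mutual distances at least $1/2$. It is finite and has at least two points. Put
$$\psi(u)=\max_{\omega\in\Lambda}\langle\omega,u\rangle .$$
By maximality, $\frac78\|u\|\le\psi(u)\le\|u\|$. Let $\operatorname{gap}(u)\ge0$ be the difference between the largest and the second largest of the numbers $\langle\omega,u\rangle$, $\omega\in\Lambda$, counted with multiplicity.

**Lemma 3.7.** *Let $0<\delta\le R$, and let $u$ be uniformly distributed in a ball $B\subset\mathbb R^n$ with radius $R$ and center $c$, where $\|c\|\le R/8$. Then*
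$$\mathbb P\big(0<\operatorname{gap}(u)\le\delta\big)\ge1-\exp\Big(-\frac{3n\delta}{16R}\Big).$$

*Proof.* The gap vanishes only on a finite union of hyperplanes. The subset of $B$ on which it exceeds $\delta$ is the union of the sets
$$B_\omega=\{u\in B:\langle\omega-\omega',u\rangle>\delta\text{ for all }\omega'\in\Lambda\setminus\{\omega\}\}.$$
Since $\langle\omega-\omega',\omega\rangle\le2$, the vector $\omega$ is the unique maximizer at each point of $B_\omega-\frac\delta2\omega$. These translates are therefore pairwise disjoint.

Let $u\in B_\omega$ and $t=\|u-c\|$. Then
$$\langle\omega,u-c\rangle\ge\tfrac78\|u\|-\|c\|\ge\tfrac78t-\tfrac14R .$$
Consequently,
$$\big\|u-\tfrac\delta2\omega-c\big\|^2\le t^2-\tfrac78\delta t+\tfrac12\delta R\le R^2-\tfrac38\delta R .$$
The last inequality holds at $t=0$ and at $t=R$, hence on $[0,R]$ by convexity. Comparing volumes, we find that the sets $B_\omega$ have total probability at most $(1-3\delta/(8R))^{n/2}$. The claim follows. □

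**Proposition 3.8.** *If $A$ does not satisfy (1.2), there is a convex Lipschitz function $f_0:Y\to\mathbb R$ such that $E_\alpha(f_0\circ A)$ is not Haar null.*

*Proof.* (1) *The function.* The rank of $A$ is infinite. For $j\ge1$ we identify
$$X_j=\operatorname{span}\{e_n:2^j\le n<2^{j+1}\}$$
isometrically with $\mathbb R\times\mathbb R^{n_j}$, where $n_j=2^j-1$. We write $x_j=(t_j(x),u_j(x))$. With $\psi_j$ the function defined above in dimension $n_j$, put
$$\nu_j(x)=|t_j(x)|+\psi_j(u_j(x)).$$
This function is nonnegative and sublinear, and $|\nu_j(x)-\nu_j(x')|\le\sqrt2\,\|x_j-x_j'\|$.

In this proof we set $\sigma_j=s_{2^{j+1}}$. The operator
$$Wy=\sum_{j\ge1}\ \sum_{2^j\le n<2^{j+1}}\frac{\sigma_j}{s_n}\langle y,y_n\rangle e_n$$
has norm at most one, and $(WAx)_j=\sigma_jx_j$. Define
$$f_0(y)=\sup\Big\{\sum_{j\ge1}\Big(c_j\nu_j(Wy)-\frac{\sigma_j}2c_j^2\Big):c_j\ge0,\ \sum_jc_j^2\le1\Big\}.$$
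Then $f_0$ is convex and $\sqrt2$-Lipschitz. For $\|x\|\le2/3$ the choice $c_j=\nu_j(x)$ is feasible and maximizes each term at $y=Ax$. Hence $f=f_0\circ A$ satisfies
$$f(x)=\frac12\sum_{j\ge1}\sigma_j\nu_j(x)^2\qquad\text{for }\|x\|\le2/3 . \tag{3.11}$$

(2) *The parameters.* Let $\mu$ now be an arbitrary Borel probability measure on $X$. We have to find $z$ with $\mu(E_\alpha(f)-z)>0$. After restricting $\mu$ to a ball of positive measure, normalizing and translating, we may assume that it is concentrated on $\{\|x\|\le1/8\}$. Put
$$R_j=\Big(128\int\|x_j\|^2d\mu+4^{-j}\Big)^{1/2},\qquad H_j=\{x:\|x_j\|\le R_j/8\}.$$
Then $(R_j)\in\ell^2$, and $\mu(H_j)\ge1/2$ by Chebyshev's inequality.

Since (3.9) fails, $(2^j\sigma_j^\beta)\notin\ell^q$. By Hölder's inequality, the sequence $d_j=2^j\sigma_j^\beta/R_j$ does not belong to $\ell^{q_*}$. It follows that there is a positive sequence $(b_j)\in\ell^2$ with
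$$\sum_jd_jb_j^\beta=\infty .$$
For $\beta<2$ this is the converse of Hölder's inequality for the exponents $2/\beta$ and $q_*$. For $\beta\ge2$ the sequence $(d_j)$ is unbounded; we take $b_{j_k}=1/k$ along a subsequence with $d_{j_k}\ge k^\beta$, and $b_j=2^{-j}$ elsewhere.

Choose positive numbers $\varepsilon_j\to0$ such that still $\sum_j\varepsilon_jd_jb_j^\beta=\infty$. Put
$$\delta_j=\min\{R_j,\varepsilon_j(\sigma_jb_j)^\beta\},\qquad p_j=1-\exp\Big(-\frac{3n_j\delta_j}{16R_j}\Big).$$
Since $n_j\delta_j/R_j\ge\min\{1,\varepsilon_jd_jb_j^\beta/2\}$, we have $\sum_jp_j=\infty$. The set
$$H=\Big\{x:\|x\|\le1/8,\ \sum_jp_j\mathbf 1_{H_j}(x)=\infty\Big\}$$
has positive measure. Otherwise the sum would be bounded on a set $H'$ with $\mu(H')\ge3/4$, although its integral over $H'$ is at least $\frac14\sum_jp_j$.

(3) *A random translation.* Let $z=\sum_{j\ge j_0}z_j$, where
$$z_j=(b_j+R_j,U_j)\in X_j$$
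and the $U_j$ are independent and uniformly distributed in the centered balls of radius $R_j$ in $\mathbb R^{n_j}$. We take $j_0$ so large that $\|z\|\le1/8$ always holds.

Fix $x\in H$ and put $\bar x=x+z$. By Lemma 3.7 and the second Borel–Cantelli lemma, almost surely there are infinitely many $j\ge j_0$ with
$$x\in H_j,\qquad 0<\zeta_j:=\operatorname{gap}(u_j(\bar x))\le\delta_j .$$
For such $j$ we have $\nu_j(\bar x)\ge|t_j(\bar x)|\ge b_j$.

Let $\omega$ and $\omega'$ give the largest and the second largest value at $u_j(\bar x)$. Define
$$k=\frac{2\zeta_j(\omega'-\omega)}{\|\omega'-\omega\|^2},\qquad h=(0,k)\in X_j .$$
Then $\|h\|\le4\zeta_j\le4R_j$, so (3.11) applies at $\bar x$ and $\bar x+h$ for large $j$. Testing $\psi_j$ with $\omega'$ gives
$$\nu_j(\bar x+h)\ge\nu_j(\bar x)+\langle\omega,k\rangle+\zeta_j .$$
As $\omega$ is the unique maximizer, $f'(\bar x;h)=\sigma_j\nu_j(\bar x)\langle\omega,k\rangle$. The convexity of the square now yields, for the remainder at $\bar x$,
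$$r^B(h)\ge\sigma_j\nu_j(\bar x)\zeta_j\ge\sigma_jb_j\zeta_j .$$
Therefore
$$\frac{r^B(h)}{\|h\|^{1+\alpha}}\ge\frac{\sigma_jb_j}{16\,\delta_j^\alpha}\ge\frac1{16\,\varepsilon_j^\alpha}.$$
Along our indices $j$, the right side tends to infinity while $h\to0$. By Proposition 2.1, $x+z\in E_\alpha(f)$ almost surely.

By Fubini's theorem, the expectation of $\mu(E_\alpha(f)-z)$ is at least $\mu(H)>0$. So some $z$ has the required property. □

**The characterization.** We can now state the main result.

**Theorem 3.9.** *Let $X$ and $Y$ be separable Hilbert spaces, let $A\in\mathcal L(X,Y)$ be compact, and let $0<\alpha<1$. The following are equivalent.*

*(i) The singular values of $A$ satisfy (1.2).*

*(ii) For every continuous convex function $f_0$ on an open convex set $V\subset Y$, the function $f=f_0\circ A$ is Fréchet differentiable and satisfies (3.8) at almost every point of $A^{-1}(V)$.*

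*(iii) For every such $f_0$, the subdifferential $\partial f$ is a Newton derivative of order $\alpha$ at almost every point of $A^{-1}(V)$.*

*(iv) Assertion (iii) holds for all convex Lipschitz functions $f_0:Y\to\mathbb R$.*

*Proof.* The case $A=0$ is trivial. Otherwise, (i) implies (ii) and (iii) by Proposition 3.6 and Corollary 3.4. Assertion (ii) implies (iii), because
$$r^N(h)\le\sup_{\eta\in\partial f(x+h)}\langle\eta-\nabla f(x),h\rangle .$$
Clearly (iii) implies (iv), and (iv) implies (i) by Proposition 3.8. □

**Example 3.10.** The embedding $H^m(\mathbb T^d)\subset L^2(\mathbb T^d)$, $m>0$, has singular values $s_n\asymp n^{-m/d}$. So for $0<\alpha<1$ the assertions of Theorem 3.9 hold precisely when $\alpha<m/d$. For instance, every continuous convex function on $L^2(\mathbb T^2)$, restricted to $H^1(\mathbb T^2)$, has all orders below $1/2$ almost everywhere, and some such function fails to have order $1/2$ on a set which is not Haar null.

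At the critical power the second index becomes visible. If $s_n\asymp n^{-\alpha}(\log(n+1))^{-b}$, the assertions hold if and only if
$$b>\tfrac12\max\{\alpha,3\alpha-1\}.$$
In general, the Schatten condition $\sum_ns_n^{1/\alpha}<\infty$ is sufficient but not necessary, and $s_n=O(n^{-\alpha})$ is necessary but not sufficient.

**Example 3.11.** Let $X=H^1(0,1)$ with $\|x\|^2=x(0)^2+\int_0^1|x'|^2$, and let $A$ be its embedding into $C[0,1]$. We claim that $K_A$ is $\alpha$-admissible for every $\alpha<1$.

An orthonormal basis of $X$ consists of the functions $1$ and $s\mapsto s$, together with the primitives $e_{k,i}$, $k\ge0$, $0\le i<2^k$, of the normalized Haar functions. For fixed $k$, the $e_{k,i}$ are nonzero on disjoint intervals and have maximum $2^{-k/2-1}$. Hence every $\xi\in K_A$ satisfies
$$\|\xi\|\le\sqrt2,\qquad\sum_i|\langle\xi,e_{k,i}\rangle|\le2^{-k/2-1}.$$
We take as subspaces the lines spanned by the basis vectors. The first two get weight $1$, and $e_{k,i}$ gets weight $(k+1)2^{k/2}$. Then (3.1) holds.

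For $\tau\ge2$ put $Q_\tau=0$. For $\tau\le1$, let $Q_\tau$ project onto the span of the first two basis vectors and the $e_{k,i}$ with $2^{-k}>\tau^2$. Then
$$\|\xi-Q_\tau\xi\|\le\tau,\qquad N(Q_\tau\xi)\le C(1+|\log\tau|)^2 .$$
Thus (3.6) holds with $S_\tau=Q_\tau$.

By Corollary 3.4, every continuous convex function on $C[0,1]$, restricted to $H^1(0,1)$, has its subdifferential as a Newton derivative of every order $\alpha<1$ at almost every point.

## 4. The order of semismoothness of parametric functions.

Let $(P,\mathcal A,\pi)$ be a complete $\sigma$-finite measure space, let $1\le r<\infty$, and let $K\subset X$ be bounded. We consider a function $f:X\times P\to\mathbb R$ which is convex and continuous in $x$ and measurable in $p$. We assume that
$$f(0,\cdot)\in L^r(P),\qquad\partial_xf(x,p)\subset c(p)K\quad\text{for all }x,p, \tag{4.1}$$
with a nonnegative function $c\in L^r(P)$. Then
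$$(Fx)(p)=f(x,p)$$
defines a Lipschitz operator $F:X\to L^r(P)$.

Let $G(x)$ be the set of all $L\in\mathcal L(X,L^r(P))$ such that, for each $h\in X$,
$$(Lh)(p)\in\{\langle\eta,h\rangle:\eta\in\partial_xf(x,p)\}\quad\text{for a.e. }p .$$
This set contains the derivative defined in [6, (4.12)], and it is nonempty by [6, Proposition 4.5].

**Proposition 4.1.** *In this situation, let $K$ be $\alpha$-admissible and $\alpha<1/r$. Then for almost every $x\in X$ there is a constant $C_x$ such that*
$$\sup_{L\in G(x+h)}\|F(x+h)-F(x)-Lh\|_{L^r(P)}\le C_x\|h\|^{1+\alpha}\qquad\text{for all }h\in X. \tag{4.2}$$

*Proof.* The function $M(x,p)=M_\alpha(f(\cdot,p))(x)$ is a countable supremum of jointly measurable functions. If $c(p)=0$, it vanishes for all $x$. Otherwise we apply Proposition 3.3 to $f(\cdot,p)/c(p)$. Since $r<\beta$, integration of (3.7) gives
$$\int_XM(x+z,p)^r\,d\mu(x)\le C\,c(p)^r,$$
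with $C$ independent of $z$ and $p$. By Tonelli's theorem, the set
$$E=\{x:\|M(x,\cdot)\|_{L^r(P)}=\infty\}$$
is Borel and satisfies $\mu(E-z)=0$ for all $z$.

Let $x\notin E$ and $L\in G(x+h)$. By Lemma 2.2,
$$|f(x+h,p)-f(x,p)-(Lh)(p)|\le4M(x,p)\|h\|^{1+\alpha}\quad\text{for a.e. }p .$$
Hence (4.2) holds with $C_x=4\|M(x,\cdot)\|_{L^r(P)}$. □

Together with Proposition 3.6 this gives the following result.

**Corollary 4.2.** *Let $Y$ be a separable Hilbert space, let $\alpha<1/r$, and let the compact operator $A\in\mathcal L(X,Y)$ satisfy (1.2). Let $f_0:Y\times P\to\mathbb R$ be measurable in $p$, and convex and $c(p)$-Lipschitz in its first argument, where $c$ and $f_0(0,\cdot)$ belong to $L^r(P)$. Then $G$ is a Newton derivative of order $\alpha$ of $(Fx)(p)=f_0(Ax,p)$ at almost every $x\in X$.*

**Example 4.3.** Consider the cumulated maximum
$$F:H^1(0,1)\to L^r(0,1),\qquad(Fx)(p)=f(x,p)=\max_{0\le s\le p}x(s).$$
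Each $f(\cdot,p)$ is convex and 1-Lipschitz on $C[0,1]$. By Example 3.11 and Proposition 4.1, at almost every $x$ the Newton derivative $G$ has every order $\alpha<1/r$.

We show that no order greater than $1/r$ holds almost everywhere. Let
$$O=\Big\{x\in H^1(0,1):\max_{[1/3,2/3]}x<\max_{[0,1/3]}x<\max_{[2/3,1]}x\Big\}.$$
This set is open and nonempty. Let $\varphi$ be the continuous function which is $0$ on $[0,1/3]$, $1$ on $[2/3,1]$, and affine in between. Fix $x\in O$, and put
$$m=\max_{[0,1/3]}x,\qquad\Psi(p)=\max_{[2/3,p]}x\quad(2/3\le p\le1).$$
Then $\Psi(2/3)<m<\Psi(1)$. For small $|s|$ and all $p\ge2/3$,
$$f(x+s\varphi,p)=\max\{m,\Psi(p)+s\}. \tag{4.3}$$

The function $\Psi$ is absolutely continuous, so it maps null sets to null sets. The image of Lebesgue measure under $\Psi$ therefore has a positive derivative almost everywhere on the range of $\Psi$. Consequently, for almost every small $s$ there is $c_s>0$ such that
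$$P_t=\{p\in[2/3,1]:t/2<m-s-\Psi(p)<t\}$$
has measure at least $c_st$ for all small $t>0$.

Let $L\in G(x+s\varphi+t\varphi)$. By (4.3), $(L\varphi)(p)=1$ for a.e. $p\in P_t$. At these $p$, the remainder at $x+s\varphi$ with increment $t\varphi$ has absolute value $m-s-\Psi(p)>t/2$. Its norm in $L^r$ is thus at least
$$\tfrac12\,c_s^{1/r}\,t^{1+1/r}.$$
So the points of $O$ at which $G$ has an order greater than $1/r$ meet every line parallel to $\varphi$ in a null set.

If such an order held outside a Haar null set $E$, then $O\setminus E$ would be Haar null as well, as witnessed by a probability measure with a density on $\mathbb R\varphi$. This contradicts Proposition 5.1.

The borderline order $\alpha=1/r$ is not decided here.

## 5. Appendix: null sets and product measures.

Haar null sets were introduced by Christensen [7]. We use the following properties; see also [2, Chapter 6].

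**Proposition 5.1.** *In a separable Banach space, a countable union of Haar null sets is Haar null, and every Haar null set has empty interior.*

The measures in Section 3 are products of radial exponential distributions.

**Lemma 5.2.** *If the subspaces $X_j$ and the weights $w_j$ satisfy (3.1), there is a Borel probability measure $\mu$ on $X$ with property (3.2).*

*Proof.* Let $Z_j$ be independent random vectors in $X_j$ with densities proportional to $e^{-w_j\|z\|}$. With $n_j=\dim X_j$, polar coordinates give
$$\mathbb E\|Z_j\|^2=n_j(n_j+1)/w_j^2 .$$
By (3.1), the orthogonal series $\sum_jZ_j$ converges almost surely. Let $\mu$ be its distribution, which is concentrated on $\tilde X$.

Fix $v\in\tilde X$. For Borel subsets of $\tilde X$ that depend on finitely many components, (3.2) follows from the inequalities
$$e^{-w_j\|z+v_j\|}\ge e^{-w_j\|v_j\|}e^{-w_j\|z\|}.$$
These sets form an algebra which generates the Borel $\sigma$-algebra of $\tilde X$. The sets satisfying (3.2) form a monotone class, so (3.2) holds for all Borel subsets of $\tilde X$. Since $\tilde X+v=\tilde X$, it holds for all Borel subsets of $X$. □
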